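\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Proj}{P_{\cU}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcolumntype{Y}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{Meeting in the Middle:\\ A Simpler Proof of the One-Step Transfer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training step that lowers a surrogate loss need not improve a model's decisions. Shen's one-step transfer theorem bounds the discrepancy between these two effects by a misalignment term and a curvature term. Its proof uses the integral Taylor remainder, as does the textbook proof of the descent lemma. We prove the whole theorem, with the same hypotheses and constants, from one application of the ordinary mean value theorem. Two points leave opposite ends of the step and meet in the middle. Their distances from the initial iterate always add up to the step length, which gives the sharp factor $1/2$ wherever the mean value theorem places them. The argument uses no integral, Taylor formula, convexity, or quadratic comparison function. We also prove Shen's other theorem, the positive-collinearity criterion, with one explicit witness.
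\end{abstract}

\section{Introduction}

Policies and language models are usually trained on one objective and judged on another. Shen \cite{shen} studies this mismatch through the effect of a single projected gradient step on a surrogate risk and a decision risk. The main result is the one-step transfer bound \cite[Theorem~1]{shen}. The cumulative bound and both trajectory-selection bounds of that paper are its corollaries.

The analytic content of the theorem is the two-sided descent lemma: if $\nabla F$ is $\beta$-Lipschitz, then linearizing $F$ over a step of length $d$ costs at most $\beta d^2/2$. Citing that lemma would assume nearly everything there is to prove, so we do not use it. The most direct attack, the mean value theorem, gives only $\beta d^2$, because its intermediate point may lie near the far end of the step. The usual proofs recover the factor $1/2$ by integrating along the step or by comparing $F$ with a quadratic.

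Neither device is needed. If the step is traversed from both ends at once, the mean value theorem returns two points that are mirror images about the midpoint. Their average distance from the start is exactly $d/2$, and the direct attack then gives the sharp constant.

\paragraph{Contributions.} The theorems are Shen's. This note concerns their proofs.
\begin{itemize}[leftmargin=*]
\item \textbf{Transfer by pairing.} We obtain all three inequalities of the transfer theorem from the mean value theorem and the identity $s+(\eta-s)=\eta$. The calibrated difference of the risks is treated as one function, so there are no separate remainders to combine.
\item \textbf{An explicit witness.} For the collinearity criterion \cite[Theorem~4]{shen}, a standard angle bisector replaces the orthogonal decomposition and the large parameter of the original proof.
\end{itemize}

\section{Related Work}

\paragraph{Proofs of the descent lemma.}
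The standard proof integrates the gradient along a segment; see \cite[Lemma~1.2.3]{nesterov}, \cite[Proposition~A.24]{bertsekas}, or, recently, \cite[Lemma~4.3.1]{melnyk}. Shen follows this route. Mishkin et al.\ \cite[Lemma~2.4]{mishkin} use it under a weaker, directional smoothness condition. A second route shows that $\frac{\beta}{2}\norm{x}^2-F(x)$ is convex, as in \cite{deledalle}. A third adapts the classical derivation of Taylor's theorem, comparing the linearization error with $t^2$ by Rolle's or Cauchy's theorem; cf.\ \cite[Theorems~5.9 and~5.15]{rudin}. Section~\ref{sec:comparison} compares our proof with all three.

\paragraph{Pairing and discrete gradients.}
Pairing a point with its mirror image is an old device. It sums an arithmetic progression, and it appears in the usual proofs of the Hermite--Hadamard inequality and of quadrature error formulas. We do not claim the device, or the elementary two-point mean value identity that it yields. We have not seen them used to prove the descent lemma or the transfer bound. Writing an increment exactly as an inner product with the displacement is the principle behind discrete gradients. In particular, the mean value discrete gradient has the two properties \eqref{eq:identity} and \eqref{eq:near} used below \cite[Section~2.2 and Proposition~4.2]{ehrhardt}. It averages $\nabla F$ over the whole segment, whereas we average two values.

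\paragraph{Bisector directions.}
The sum of two normalized gradients is a standard way to improve two objectives simultaneously \cite{katrutsa,schaepermeier}. Our witness is this construction with the decision gradient reversed.

\section{Problem Setting}

\paragraph{Risks and accessible gradients.}
We keep the notation of \cite{shen}. For parameters $\theta\in\R^p$, the decision risk $\cD(\theta)$ is the negative expected reward of a policy. Each trajectory $\tau$ has a differentiable loss $\ell_\tau$, and $\cL=\E_\tau[\ell_\tau]$ is the surrogate risk. Updates are confined to a linear subspace $\cU\subseteq\R^p$ with orthogonal projector $\Proj$. Fix an iterate $\theta$ and a step size $\eta>0$, and set
\[
g_\tau=\Proj\nabla\ell_\tau(\theta),
\qquad
\theta_\tau^+=\theta-\eta g_\tau .
\]
For any $F$ differentiable at $\theta$, write $g_F=\Proj\nabla F(\theta)$. This vector is linear in $F$. Since $g_\tau\in\cU$,
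\begin{equation}
\ip{g_F}{g_\tau}=\ip{\nabla F(\theta)}{g_\tau}.
\label{eq:projection}
\end{equation}

\paragraph{Learnability and decision utility.}
These are Shen's names for the two risk reductions
\[
\Lambda_\tau=\cL(\theta)-\cL(\theta_\tau^+),
\qquad
U_\tau=\cD(\theta)-\cD(\theta_\tau^+).
\]

\paragraph{Background.}
Besides the chain rule and the triangle and Cauchy--Schwarz inequalities, we use only the mean value theorem \cite[Theorem~5.10]{rudin}: if $a<b$ and $h:[a,b]\to\R$ is continuous on $[a,b]$ and differentiable on $(a,b)$, then $h(b)-h(a)=(b-a)h'(s)$ for some $s\in(a,b)$.

\section{Main Results}

\subsection{One-step transfer}

\paragraph{Why the points are paired.}
Let $d=\eta\norm{g_\tau}$ be the step length. A single mean value point is known only to lie within distance $d$ of $\theta$, which leads to the constant $1$. Treating the two halves of the step separately gives points within distances $d/2$ and $d$, which leads to $3/4$. Treating both halves in \emph{one} application, in opposite directions, forces the two distances to sum to $d$. This leads to $1/2$.

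\begin{theorem}[One-step transfer bound; Theorem~1 of \cite{shen}]
\label{thm:transfer}
Let $\nabla\cL$ be $\beta_{\cL}$-Lipschitz and $\nabla\cD$ be $\beta_{\cD}$-Lipschitz on a neighborhood of the segments $[\theta,\theta_\tau^+]$. For all trajectories $\tau$ and all $c\geq0$,
\begin{align}
\bigl|\Lambda_\tau-\eta\ip{g_{\cL}}{g_\tau}\bigr|
&\leq\frac{\beta_{\cL}\eta^2}{2}\norm{g_\tau}^2,
\label{eq:surrogate}\\
\bigl|U_\tau-\eta\ip{g_{\cD}}{g_\tau}\bigr|
&\leq\frac{\beta_{\cD}\eta^2}{2}\norm{g_\tau}^2,
\label{eq:decision}\\
\bigl|U_\tau-c\Lambda_\tau\bigr|
&\leq\eta\norm{g_{\cD}-cg_{\cL}}\norm{g_\tau}
+\frac{\eta^2}{2}(\beta_{\cD}+c\beta_{\cL})\norm{g_\tau}^2.
\label{eq:transfer}
\end{align}
\end{theorem}

\emph{Proof.} The complete argument is in Appendix~\ref{app:transfer}.

\begin{remark}[Scope of the argument]
The proof uses nothing about $g_\tau$ except that it lies in $\cU$. Taking $\eta=1$ and replacing $g_\tau$ by $-\Delta$ therefore covers any optimizer displacement $\Delta\in\cU$. Corollaries~3, 6, and~7 of \cite{shen} use smoothness only through Theorem~\ref{thm:transfer}, so they too require no integration.
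\end{remark}

\subsection{When does every improving direction transfer?}

The other theorem of \cite{shen} concerns the signs of the linear terms in \eqref{eq:surrogate} and \eqref{eq:decision}.

\begin{theorem}[Collinearity criterion; Theorem~4 of \cite{shen}]
\label{thm:iff}
For $g_{\cL}\neq0$, each of these conditions implies the other:
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2.5em]
\item every $v\in\cU$ with $\ip{g_{\cL}}{v}>0$ also has $\ip{g_{\cD}}{v}>0$;
\item $g_{\cD}$ is a positive multiple of $g_{\cL}$.
\end{enumerate}
\end{theorem}

\emph{Proof.} Appendix~\ref{app:iff} tests (i) on the difference of the normalized gradients.

\section{Comparison of Proofs}
\label{sec:comparison}

The proof in \cite[Appendix~A.1]{shen} is written out in great detail, so its length is not a fair benchmark. Table~\ref{tab:routes} instead lists what each route needs in its shortest form. Working with the single function $\cD-c\cL$ shortens all of them equally, and we do not count it as an advantage here.

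\begin{table}[ht]
\centering
\caption{\textbf{Routes to the sharp constant.} All four also use the chain rule, Cauchy--Schwarz, and the Lipschitz hypothesis.}
\label{tab:routes}
\smallskip
\small
\begin{tabular}{@{}Y{0.17}Y{0.47}Y{0.27}@{}}
\toprule
Route & Ingredients & Origin of $1/2$\\
\midrule
Integration & Fundamental theorem of calculus; estimation under the integral sign & Evaluating $\int_0^1t\,dt$\\[2pt]
Convexity & Monotone-gradient criterion; tangent inequality; one application for each sign & The inserted quadratic $\frac{\beta}{2}\norm{x}^2$\\[2pt]
Quadratic comparison & Subtraction of the tangent; Cauchy's mean value theorem, or Rolle's with a fitted parabola & Differentiating the inserted $t^2$\\[2pt]
Pairing (here) & Ordinary mean value theorem for a difference of two values of $F$ & The points meet halfway\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The closest alternative.}
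Quadratic comparison also avoids integration. It forms the remainder function
\[
r(t)=F(\theta)-F(\theta-tg_\tau)-t\ip{g_F}{g_\tau},
\]
chooses $t^2$ as a comparison function, and uses Cauchy's theorem to write $r(\eta)/\eta^2=r'(s)/(2s)$. The unknown $s$ then cancels against the Lipschitz bound on $r'(s)$. Both the linear approximation and the order of its error must thus be built into the construction. The pairing proof has no remainder function, comparison function, or quotient. Its only auxiliary function is a difference of two values of $F$, and the quadratic order and the constant both come out of the calculation.

\section{Limitations}

Simplicity is partly a matter of judgment, and the textbook proofs of the descent lemma are already a few lines long. Relative to their most compressed forms, our saving is in tools and constructions, while the length is about the same. An argument this elementary may have appeared as an exercise or in notes unknown to us. Finally, we do not improve the bounds, and the paired points are shown to exist without being computed.

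\section{Conclusion}

The change in a risk over one step is given exactly by the average of its gradients at two mirror-image points. These points lie, on average, half a step from the initial iterate. That fact and the Lipschitz hypothesis prove the one-step transfer theorem at full strength.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

\begin{proof}
Write $g=g_\tau$ and $\theta^+=\theta-\eta g$. Let $(F,\beta)$ be any of $(\cL,\beta_{\cL})$, $(\cD,\beta_{\cD})$, and $(\cD-c\cL,\ \beta_{\cD}+c\beta_{\cL})$. In each case $\nabla F$ is $\beta$-Lipschitz on $[\theta,\theta^+]$, in the third by the triangle inequality.

The function $h(t)=F(\theta^++tg)-F(\theta-tg)$ equals $F(\theta^+)-F(\theta)$ at $t=0$. It vanishes at $t=\eta/2$, where the two arguments meet. By the mean value theorem, for some $s\in(0,\eta/2)$,
\begin{equation}
F(\theta)-F(\theta^+)=\frac{\eta}{2}\,h'(s)=\eta\ip{m}{g},
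\qquad
m=\frac{\nabla F(\theta-sg)+\nabla F(\theta^++sg)}{2}.
\label{eq:identity}
\end{equation}
The two points lie at distances $s\norm{g}$ and $(\eta-s)\norm{g}$ from $\theta$, so
\begin{equation}
\norm{m-\nabla F(\theta)}
\leq\frac{\beta s\norm{g}+\beta(\eta-s)\norm{g}}{2}
=\frac{\beta\eta}{2}\norm{g}.
\label{eq:near}
\end{equation}
Hence, by \eqref{eq:projection} and Cauchy--Schwarz,
\[
\bigl|F(\theta)-F(\theta^+)-\eta\ip{g_F}{g}\bigr|
=\eta\bigl|\ip{m-\nabla F(\theta)}{g}\bigr|
\leq\frac{\beta\eta^2}{2}\norm{g}^2 .
\]
For $F=\cL$ and $F=\cD$, this is \eqref{eq:surrogate} and \eqref{eq:decision}. For $F=\cD-c\cL$, we have $F(\theta)-F(\theta^+)=U_\tau-c\Lambda_\tau$ and $|\ip{g_F}{g}|\leq\norm{g_{\cD}-cg_{\cL}}\norm{g}$, which gives \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}
\label{app:iff}

\begin{proof}
Positive scaling preserves signs, so (ii) gives (i). Now assume (i). Applying it to the direction $g_{\cL}$ shows that $g_{\cD}\neq0$. Put $u=g_{\cL}/\norm{g_{\cL}}$, $w=g_{\cD}/\norm{g_{\cD}}$, and $v=u-w\in\cU$. Because $u$ and $w$ are unit vectors,
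\[
\ip{u}{v}=-\ip{w}{v}=1-\ip{u}{w}=\tfrac12\norm{v}^2 .
\]
A nonzero $v$ would therefore have $\ip{g_{\cL}}{v}>0>\ip{g_{\cD}}{v}$, which (i) forbids. So $u=w$, which is (ii).
\end{proof}

\end{document}
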